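\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem, hyperref}
\allowdisplaybreaks
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\PR}{\mathcal{P}_R}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rg}[1]{\mathring{#1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Second-Order Cost Bounds for Koopman--Riccati Controllers\\ without Spectral Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

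\begin{document}
\maketitle

\begin{abstract}
Koopman--Riccati synthesis, proposed by Tang, computes a feedback law for an input-affine system from short open-loop orbits. Its guarantee bounds the optimal cost from one side, with an error of order $\lambda^{-1/3}$ in the Yosida parameter and at best first order in the sampling distance. It also presupposes exponentially stable closed-loop semigroups. We remove that hypothesis and bound the cost that the controller actually incurs.
Let $d$ be the state dimension, $s$ the Sobolev index of the kernel, $\alpha=s-d/2$, and $r$ the fill distance of a finite sample. We assume $C^s$ vector fields, a coercive state cost, exact orbit data, a positive semidefinite solution of bounded trace, a policy interpolant of bounded norm, and small $r$ and $1/\lambda$.
For $\alpha>1$, the closed loop is exponentially stable on a sublevel set of the computed cost. For $\alpha>3$, every closed-loop orbit that stays in the sampled region has excess cost $O(\lambda^{-2}+r^\gamma)|x_0|^2$, where $\gamma=\min\{2\alpha-2,\,(2\alpha-1)(1-1/s)\}$. No regularity of the optimal cost is assumed. The bound extends to approximate solutions, and over that class neither exponent can be improved when $d\ge2$.
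If, in addition, the Hamilton--Jacobi--Bellman equation has a kernel sum-of-squares solution within the trace bound whose flow preserves the region, then $O(\log\log\lambda)$ semidefinite programs produce a controller with this guarantee, without an initial stabilizing policy.
\end{abstract}

\section{Introduction}
Operator methods make it possible to design a nonlinear controller from data without first identifying the vector fields. For the system
\begin{equation}\label{eq:system}
\dot x=f_0(x)+F(x)u,\qquad F=[f_1,\dots,f_m],\quad x\in\R^d,\quad u\in\R^m,
\end{equation}
with running cost $q(x)+|u|^2$, Tang \cite{tang} builds such a design from two ingredients.
\begin{itemize}
\item \emph{Kernel sum-of-squares (SOS) forms.} The cost is sought as $v_P(x)=\ip{\rg\phi(x)}{P\rg\phi(x)}$, where $\rg\phi$ is the feature map of the product of a linear kernel and a Sobolev kernel of index $s$. These forms vanish to second order at the equilibrium.
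\item \emph{Finite-time Yosida approximation.} Following Meng et al.\ \cite{meng}, each generator is replaced by a bounded operator, with parameter $\lambda$, that can be evaluated on a short orbit.
\end{itemize}

\paragraph{The existing guarantee.}
The operator $P$ is found by imposing a Riccati equation on a sample. The main theorem of \cite{tang}, Theorem 4.10, states that the optimal cost $v$ satisfies
\begin{equation}\label{eq:old}
v(x)-v_P(x)\le C\big(\lambda^{-1/3}+r^{\min(1,a)}\big)|x|^2,\qquad 0<a<s-d/2,
\end{equation}
where $C$ involves the trace norm of the Riccati residual. Two closed-loop semigroups on the kernel space, one of them generated by the computed policy, are assumed to decay exponentially. Every state $x$ is assumed to have a sample point within distance $r|x|$, which takes infinitely many points if $r<1$. The stabilization theorem \cite[Theorem 3.12]{tang} has hypotheses of the same kind, and \cite[Remark 3.13]{tang} leaves open how the spectral one could be enforced from data.

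\paragraph{Problem of interest: the cost of the implemented controller.}
Inequality \eqref{eq:old} does not bound the cost incurred when the computed policy is applied to \eqref{eq:system}. Does the sampled equation by itself imply stability? What is the exact order of the loss in cost? Can a suitable $P$ be computed with a guarantee? We answer these questions under an explicit bound on $\tr P$.

\subsection{Relevant Works}
\paragraph{Residual-based performance bounds.}
Liu \cite{liu} turns a relative bound on the Hamilton--Jacobi--Bellman (HJB) residual, valid on a whole region, into a Lyapunov certificate and an optimality gap. The verification step in our Theorem \ref{th:first} is that argument. Hamzi and Vaidya \cite{hamzi} give a gap proportional to the residual of a kernel approximation, and Jones and Peet \cite{jones} bound the gap by a $W^{1,\infty}$ error in the value function. These bounds are of first order. Second-order bounds are known for certainty-equivalent control of linear \cite{mania} and finitely parameterized nonlinear systems \cite{wagenmaker}. Our perturbation is instead a collocation residual, which may oscillate at the sampling scale and have a gradient much larger than itself.

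\paragraph{Kernel collocation and policy iteration.}
Batlle et al.\ \cite{batlle} analyze nonlinear collocation by combining a norm bound, a sampling inequality \cite{nww} and a stability estimate. We follow this pattern for the first-order bound. Ehring, Azmi and Haasdonk \cite{ehring} prove that kernel collocation of the HJB equation converges as the sample becomes dense, and solve it by policy iteration from a given feedback. The loss of derivatives in Newton's method for Hamilton--Jacobi equations is treated by smoothing in \cite{gomes}; here a trace constraint plays that role. Other Koopman-based methods first identify the dynamics and then solve the HJB equation \cite{zeng,chen}.

\paragraph{Convex formulations.}
Maximizing over subsolutions of the HJB equation is classical \cite{lasserre}. Sampled kernel versions of the subsolution inequality appear in \cite{berthier,hamzi}, the latter in Schur complement form. We use such a program for initialization only. Its reduction to matrices is the usual representer argument for kernel SOS forms \cite{rudi}.

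\subsection{Contributions of This Work}
Let $\alpha=s-d/2$, and let $r$ now be the ordinary fill distance of a finite sample. We assume $C^s$ vector fields, $q\ge c_Q|x|^2$, exact orbit data, $P\succeq0$, $\tr P\le R$, a norm bound on the policy, and sufficiently small $r$ and $1/\lambda$. Cost bounds concern closed-loop orbits that stay in the sampled region. This covers all orbits when the region is invariant, as in \cite{tang}, and otherwise covers a sublevel set of $v_P$.
\begin{enumerate}[nolistsep]
\item For $\alpha>1$, the sampled Lyapunov inequality and the sampled Riccati equation each imply exponential stability, with no spectral hypothesis (Theorems \ref{th:stab} and \ref{th:first}). For $\alpha>2$, inequality \eqref{eq:old} becomes a two-sided bound of order $\lambda^{-1}+r^{\alpha-1}$.
\item Our main result, Theorem \ref{th:main}, states that for $\alpha>3$ the true cost $v_\pi$ of the implemented policy satisfies
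\begin{equation}\label{eq:gamma}
0\le v_\pi(x)-v(x)\le C(\eta^2+\lambda^{-2}+r^\gamma)|x|^2,\qquad
\gamma=\min\Big\{2\alpha-2,\ (2\alpha-1)\Big(1-\frac1s\Big)\Big\}.
\end{equation}
Here $\eta$ is a small solver tolerance, equal to zero for exact solutions. For $d=2$ and $s=4.5$, the values in the first example of \cite{tang}, the order is $\lambda^{-2}+r^{14/3}$, compared with $\lambda^{-1/3}+r$ in \eqref{eq:old}.
\item Suppose that $\alpha>3$ and that the HJB equation has a kernel SOS solution of trace at most $R$ whose flow preserves the region. Then $O(\log\log\lambda)$ semidefinite programs (SDPs) make $\eta^2$ no larger in order than the other terms in \eqref{eq:gamma} (Theorem \ref{th:alg}).
\item For $d\ge2$, both exponents in \eqref{eq:gamma} are attained within the class of approximate solutions and interpolants that the theorem covers (Theorem \ref{th:sharp}).
\end{enumerate}
Our constants depend on $R$ where those of \cite{tang} depend on the trace norm of the residual, and we require more smoothness than $s\ge2$, $s>d/2$. Coercivity of $q$ is also assumed in \cite[Theorem 3.12, Proposition 4.1]{tang}. The proofs work on the state space and use none of the error estimates of \cite{tang}.

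\subsection{Notation}
The closed ball with center $x$ and radius $h$ is $B(x,h)$, and $D^l$ collects the derivatives of order $l$. For noninteger $s$, $C^s$ is the H\"older space. The rank-one operator $g\times g$ maps $g'$ to $\ip{g}{g'}g$.
Constants, including those in $\lesssim$, $\asymp$, $O(\cdot)$ and ``sufficiently small'', depend only on the kernel, the objects in Assumption \ref{as:system}, and the numbers $R,R',\beta$ fixed below. They do not depend on the sample, the Yosida parameters, $P$, the policy or the initial state.

\section{Preliminaries}
Let $\X\subset\R^d$ be the closure of a bounded connected Lipschitz domain containing $0$. Let $\B$ be a closed ball centered at $0$ that contains the unit neighborhood of $\X$.

\subsection{Kernel SOS Forms and Their Residuals}
\begin{definition}[Weighted Sobolev spaces]
For $k\in\{0,1,2\}$ and $\sigma>d/2$, the space $W_k^\sigma$ consists of the functions $g=\sum_{|\iota|=k}x^\iota g_\iota$ with coefficients $g_\iota\in H^\sigma(\B)$. Its norm is the infimum of $(\sum_\iota\|g_\iota\|_{H^\sigma}^2)^{1/2}$ over all such representations. Vector-valued functions are treated componentwise.
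\end{definition}
Since $H^\sigma(\B)$ is an algebra, multiplication maps $W_k^\sigma\times W_l^\sigma$ boundedly into $W_{k+l}^\sigma$. Let $\kappa$ be a Sobolev kernel of index $s$, and give $H^s(\B)$ the corresponding equivalent norm. Then $W_1^s$ is the reproducing kernel Hilbert space of the linear--Sobolev kernel $\rg\kappa(x,y)=(x\cdot y)\kappa(x,y)$ used in \cite{tang}. We write $\rg\phi(x)=\rg\kappa(x,\cdot)$.

\begin{assumption}[System and cost]\label{as:system}
We have $\alpha=s-d/2>1$ and $f_0(x)=\bar f(x)x$. The matrix functions $\bar f$ and $F$ are of class $C^s$ and supported in the interior of $\B$. The state cost satisfies $q\in W_2^s$ and $q(x)\ge c_Q|x|^2$ on $\X$, with $c_Q>0$.
\end{assumption}
This assumption holds throughout. The support condition is arranged by a cutoff away from $\X$ and the recorded orbits. Fix $\beta\in(0,1]$ with $\beta<\alpha-1$, taking $\beta=1$ whenever $\alpha>2$. Fix $R>0$, and let $\PR$ be the set of operators $P\succeq0$ on $W_1^s$ with $\tr P\le R$.

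Let $S_j^t$ be the flow of $f_j$ and let $L_jg=\nabla g\cdot f_j$, for $j=0,\dots,m$. The Yosida parameters satisfy $\lambda\ge2$ and $3\lambda^{-1}\log\lambda\le\theta\le1$. Define
\[
\Phi_j(x)=\lambda^2\int_0^\theta e^{-\lambda t}\rg\phi(S_j^tx)\dd t-\lambda\rg\phi(x),\qquad Y_jg(x)=\ip{g}{\Phi_j(x)} .
\]
Thus $Y_j$ is the finite-time Yosida approximation of $L_j$.

\begin{definition}[Yosida residual and HJB residual]
For $P\in\PR$, let $v_P(x)=\ip{\rg\phi(x)}{P\rg\phi(x)}$ and $\Lambda_jP(x)=2\ip{\rg\phi(x)}{P\Phi_j(x)}$. Set
\begin{align*}
u_P&=-\tfrac12(\Lambda_1P,\dots,\Lambda_mP), & \rho_P&=\Lambda_0P+q-|u_P|^2,\\
\pi_P&=-\tfrac12F^\top\nabla v_P, & \Gamma_P&=L_0v_P+q-|\pi_P|^2,
\end{align*}
and $b_P=f_0+F\pi_P$.
\end{definition}
The functions in the first row can be evaluated at $x$ from the orbits issued from $x$. Those in the second row involve the unknown vector fields. Completing a square gives
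\begin{equation}\label{eq:square}
\nabla v_P\cdot(f_0+Fu)+q+|u|^2=\Gamma_P+|u-\pi_P|^2,\qquad u\in\R^m .
\end{equation}

The sample $\Sm\subset\X$ has $n$ points and fill distance $r=\max_{x\in\X}\operatorname{dist}(x,\Sm)$. We include $0$ in $\Sm$, which requires no data because $\rg\phi(0)=0$. The sampled Riccati equation of \cite{tang} is imposed on $\Sm\times\Sm$, and its diagonal is exactly the condition $\rho_P=0$ on $\Sm$. We use only this diagonal, and allow it to hold approximately.

\begin{definition}[Tolerance]
The tolerance of $P$ is $\eta(P)=[\rho_P]_\Sm$, where
\[
[g]_\Sm=\max_{x,y\in\Sm,\ x\ne y}\frac{|g(x)-g(y)|}{|x-y|\,(|x|+|y|)} .
\]
\end{definition}
If $g(0)=0$, the choice $y=0$ shows that $|g(x)|\le[g]_\Sm|x|^2$ on $\Sm$.

\subsection{Pointwise Error of the Yosida Approximation}
\begin{lemma}[Uniform regularity and consistency]\label{lem:yosida}
Uniformly in $P\in\PR$, $\lambda$ and $\theta$, the function $v_P$ is bounded in $W_2^s$, the functions $u_P,\pi_P$ are bounded in $W_1^{s-1}$, and $\Lambda_0P,\rho_P,\Gamma_P$ are bounded in $W_2^{s-1}$. On $\B$,
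\begin{equation}\label{eq:bias0}
|u_P-\pi_P|\lesssim\lambda^{-\beta}|x|,\qquad |\Lambda_0P-L_0v_P|+|\rho_P-\Gamma_P|\lesssim\lambda^{-\beta}|x|^2 .
\end{equation}
If $\alpha>3$, then also
\begin{equation}\label{eq:bias1}
|D(u_P-\pi_P)|\lesssim\lambda^{-1},\qquad |\nabla(\rho_P-\Gamma_P)|\lesssim\lambda^{-1}|x| .
\end{equation}
\end{lemma}
\begin{proof}
Let $\|g\|_{W_1^s}=1$. Integration by parts gives
\begin{equation}\label{eq:parts}
Y_jg=\lambda\int_0^\theta e^{-\lambda t}(L_jg)\circ S_j^t\dd t-\lambda e^{-\lambda\theta}g\circ S_j^\theta,\qquad \lambda e^{-\lambda\theta}\le\lambda^{-2}.
\end{equation}
For $|t|\le1$, the maps $S_j^t$ are diffeomorphisms of $\B$, bounded in $C^{\lfloor s\rfloor}$. Composition with them is therefore uniformly bounded on $H^{s-1}(\B)$, by the chain rule and interpolation. So is multiplication by a function bounded in $C^{\lfloor s\rfloor}$. Moreover $S_0^tx=\Sigma^t(x)x$, where $\dot\Sigma^t=\bar f(S_0^tx)\Sigma^t$ and $\Sigma^0=I$, and $\Sigma^t$ is bounded in $C^{\lfloor s\rfloor}$. Hence composition with $S_0^t$ is also bounded on $W_1^{s-1}$. It follows that $L_jg,Y_jg$ are bounded in $W_0^{s-1}$ and that $L_0g,Y_0g$ are bounded in $W_1^{s-1}$.

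By Sobolev embedding, $\nabla g$ is $\beta$-H\"older. Thus $|(L_jg)\circ S_j^t-L_jg|\lesssim t^\beta$. For $j=0$ the bound improves to $t^\beta|x|$, since $|f_0(x)|\lesssim|x|$ and $|S_0^tx-x|\lesssim t|x|$. By \eqref{eq:parts},
\[
|Y_jg-L_jg|\lesssim\lambda^{-\beta},\qquad |Y_0g-L_0g|\lesssim\lambda^{-\beta}|x| .
\]
If $\alpha>3$, then $L_jg$ is bounded in $C^2$, so $\|(L_jg)\circ S_j^t-L_jg\|_{C^1}\lesssim t$ and $\|Y_jg-L_jg\|_{C^1}\lesssim\lambda^{-1}$.

Now write $P=\sum_kg_k\times g_k$ with $\sum_k\|g_k\|^2\le R$. Then
\[
v_P=\sum_kg_k^2,\qquad \Lambda_jP=2\sum_kg_kY_jg_k,\qquad L_jv_P=2\sum_kg_kL_jg_k .
\]
The norm bounds follow from the algebra property. The pointwise bounds follow from the product rule, using $|g_k(x)|\lesssim\|g_k\||x|$, $|\nabla g_k|\lesssim\|g_k\|$ and $|u_P|^2-|\pi_P|^2=(u_P-\pi_P)\cdot(u_P+\pi_P)$.
\end{proof}

\subsection{Sampling Inequalities near the Equilibrium}
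We adapt the local polynomial method of scattered data approximation \cite{nww,wendland} so that errors vanish at the origin. All polynomials below have degree at most $K=\lceil4s+2\rceil$.

\begin{lemma}[Local polynomial approximation]\label{lem:poly}
Let $g\in W_k^\sigma$ with $d/2<\sigma\le s$. There is a measure $\mu_g$ on $\B$, of mass $O(\|g\|^2)$, with the following property. For every ball $B\subset\B$ of radius $h\le1$, there is a polynomial $p=\sum_{|\iota|=k}x^\iota p_\iota$, with $\deg p_\iota<\sigma$, such that
\[
|D^l(g-p)(y)|\lesssim\mu_g(B)^{1/2}h^{\sigma-d/2}\sum_{i=0}^{\min(k,l)}|y|^{k-i}h^{i-l},\qquad y\in B,\quad 0\le l<\sigma-d/2 .
\]
If instead the coefficients of $g$ are bounded in $C^\sigma$, the same holds with Lebesgue measure.
\end{lemma}
\begin{proof}
The Bramble--Hilbert lemma for integer and fractional orders \cite{dupont}, Sobolev embedding and scaling give polynomials $p_\iota$ of degree less than $\sigma$ with
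\[
\|D^l(g_\iota-p_\iota)\|_{L^\infty(B)}\lesssim h^{\sigma-d/2-l}|g_\iota|_{H^\sigma(B)} .
\]
For integer $\sigma$, let $\mu_g$ have density $\sum_\iota|D^\sigma g_\iota|^2$. Otherwise let it have density
\[
\sum_\iota\int_\B\frac{|D^{\lfloor\sigma\rfloor}g_\iota(y)-D^{\lfloor\sigma\rfloor}g_\iota(y')|^2}{|y-y'|^{d+2(\sigma-\lfloor\sigma\rfloor)}}\dd y' .
\]
In both cases $|g_\iota|^2_{H^\sigma(B)}\le\mu_g(B)$, and Leibniz's rule gives the claim. For $C^\sigma$ coefficients, use Taylor polynomials and $h^{d/2}\asymp|B|^{1/2}$.
\end{proof}

\begin{lemma}[Weighted sampling inequality]\label{lem:sampling}
There are $C_0\ge1$ and $h_0>0$ such that, for $x\in\X$, $C_0r\le h\le h_0$ and every polynomial $p$,
\begin{equation}\label{eq:norming}
\|p\|_{L^\infty(B(x,h))}\lesssim\max_{\Sm\cap B(x,h)}|p| .
\end{equation}
Let $d/2<\sigma\le s$, $\|g\|_{W_k^\sigma}\lesssim1$, $l\le k$ and $l<\sigma-d/2$. If $|g(y)|\le a|y|^k$ on $\Sm$, then for the same $x$ and $h$,
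\begin{equation}\label{eq:sampling}
|D^lg(x)|\lesssim h^{-l}\big(a+h^{\sigma-d/2}\big)|x|^{k-l} .
\end{equation}
If $|g(y)|\le a|y|^k$ on all of $\X$, with $0<a\lesssim1$, then
\begin{equation}\label{eq:interp}
|D^lg(x)|\lesssim a^{1-l/(\sigma-d/2)}|x|^{k-l},\qquad x\in\X .
\end{equation}
\end{lemma}
\begin{proof}
Put $B=B(x,h)$. Since $\X$ is Lipschitz, $B\cap\X$ contains a ball $B(x',2ch)$ with a fixed $c>0$. If $r\le ch$, each point of $B(x',ch)$ is within $r$ of a point of $\Sm\cap B$. Equivalence of norms on polynomials and scaling give
\[
\|p\|_{L^\infty(B)}\lesssim\|p\|_{L^\infty(B(x',ch))}\lesssim\max_{\Sm\cap B}|p|+(r/h)\|p\|_{L^\infty(B)} .
\]
This proves \eqref{eq:norming} for large $C_0$.

Take $p$ from Lemma \ref{lem:poly} and put $Z=a+h^{\sigma-d/2}$. The remainder $g-p$ satisfies \eqref{eq:sampling}. By \eqref{eq:norming}, $|D^ip|\lesssim h^{-i}(|x|+h)^kZ$ on $B$ for $i\le k$. If $|x|\ge h$, this gives \eqref{eq:sampling} for $p$. If $|x|<h$, then $0\in B$ and $|D^kp|\lesssim Z$ on $B$. The derivatives of $p$ of order less than $k$ vanish at $0$, so $|D^lp(x)|\lesssim Z|x|^{k-l}$.

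The argument did not use finiteness of $\Sm$. Taking $\Sm=\X$ and $h\asymp a^{1/(\sigma-d/2)}$ proves \eqref{eq:interp}.
\end{proof}

\begin{lemma}[One-sided sampling inequality]\label{lem:oneside}
Suppose that $\|g\|_{W_2^{s-1}}\lesssim1$, that $g(y)\le a|y|^2$ on $\Sm$, and that $r$ is sufficiently small. Then $g(x)\le(a+Cr^{\beta/2})|x|^2$ on $\X$.
\end{lemma}
\begin{proof}
Write $g(x)=x^\top M(x)x$ with $M$ bounded and $\beta$-H\"older, and let $G=g/|x|^2$. If $|x|\ge r^{1/2}$, a nearest sample point $y$ is nonzero, and $|G(x)-G(y)|\lesssim r^\beta+r^{1/2}$. If $0<|x|<r^{1/2}$, the point $x'=r^{1/2}x/|x|$ lies in $\X$ and has the same direction as $x$. Hence $|G(x)-G(x')|\lesssim r^{\beta/2}$, and the first case applies to $x'$.
\end{proof}

\section{Stabilizing Controllers: Removal of the Spectral Hypothesis}
From now on a \emph{policy} is a function $\pi\in[W_1^{s-1}]^m$ of norm at most $R'$, and $f_\pi=f_0+F\pi$. We fix $R'$ at least as large as the bound on $u_P$ in Lemma \ref{lem:yosida}.

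\begin{problem}[Stability from finitely many inequalities]
Given $P\in\PR$ and a policy $\pi$ that satisfy the sampled Lyapunov inequality of \cite{tang},
\begin{equation}\label{eq:lyap}
\Lambda_0P-2\pi\cdot u_P+q\le0\quad\text{on }\Sm,
\end{equation}
decide whether $\dot x=f_\pi(x)$ is exponentially stable.
\end{problem}

Positive definiteness of $v_P$ is not among the constraints. It follows from the SOS structure.

\begin{lemma}[Descent implies coercivity]\label{lem:descent}
Let $P\in\PR$. Let $b$ be a continuous vector field with $|b(x)|\lesssim|x|$ and $\nabla v_P\cdot b\le-\frac12c_Q|x|^2$ on $\X$. Then $v_P\asymp|x|^2$ on $\X$, and every solution of $\dot x=b(x)$ with $x(0)=x_0\in\X$ satisfies
\begin{equation}\label{eq:decay}
|x(t)|\le Ce^{-ct}|x_0|
\end{equation}
as long as it stays in $\X$, with $c>0$. It stays in $\X$ for all $t\ge0$ if $v_P(x_0)<\min_{\partial\X}v_P$.
\end{lemma}
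\begin{proof}
The hypotheses give $|\nabla v_P|\gtrsim|x|$. With $P=\sum_kg_k\times g_k$, the Cauchy--Schwarz inequality gives $|\nabla v_P|^2\le4v_P\sum_k|\nabla g_k|^2\lesssim v_P$. Thus $v_P\gtrsim|x|^2$, and the reverse bound follows from Lemma \ref{lem:yosida}. Along a solution in $\X$ we obtain $\dot v_P\le-2cv_P$, which proves both remaining claims.
\end{proof}

\begin{theorem}[Exponential stabilization from a finite sample]\label{th:stab}
Let $P\in\PR$ and a policy $\pi$ satisfy \eqref{eq:lyap}. If $\ve_1=r^{\beta/2}+\lambda^{-\beta}$ is sufficiently small, then $\nabla v_P\cdot f_\pi\le-(1-C\ve_1)q$ on $\X$, and the conclusions of Lemma \ref{lem:descent} hold for $b=f_\pi$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:yosida}, the left side of \eqref{eq:lyap} is bounded in $W_2^{s-1}$ and differs from $\nabla v_P\cdot f_\pi+q$ by $O(\lambda^{-\beta}|x|^2)$. Apply Lemma \ref{lem:oneside} with $a=0$, use $q\ge c_Q|x|^2$, and apply Lemma \ref{lem:descent}.
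\end{proof}

\begin{remark}[The closed-loop spectrum]
The theorem makes no claim about the semigroup on $W_1^s$. It shows that the spectral constraint discussed in \cite[Remark 3.13]{tang} is not needed for exponential stability of the state.
\end{remark}

\section{Optimal Controllers: A Second-Order Cost Bound}
An input $u\in L^2(\R_+;\R^m)$ is \emph{admissible} at $x_0$ if the corresponding solution $y$ of \eqref{eq:system} stays in $\X$. Let
\[
J(x_0,u)=\int_0^\infty\big(q(y)+|u|^2\big)\dd t,\qquad v(x_0)=\inf\{J(x_0,u):u\text{ admissible at }x_0\}.
\]
If $\X$ is invariant under all inputs, as in \cite{tang}, admissibility is automatic.

The data determine $u_P$ only on $\Sm$. We say that a policy $\pi$ \emph{implements} $P$ if $\pi=u_P$ on $\Sm$. One such policy is $u_P$ itself. A computable one is the minimum-norm interpolant in $W_1^{s-1}$, which is the linear--Sobolev kernel interpolant of index $s-1$.

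\begin{problem}[Loss of optimality]
Let $\pi$ implement $P\in\PR$, and let $v_\pi(x_0)$ be the cost along a solution of $\dot x=f_\pi(x)$ issued from $x_0$. Bound $v_\pi(x_0)-v(x_0)$ in terms of $\eta(P)$, $\lambda$ and $r$.
\end{problem}
The closed-loop solution is unique if $\alpha>2$. Otherwise our statements apply to each solution. Throughout this section,
\[
\ve=\eta(P)+\lambda^{-\beta}+r^{\alpha-1}.
\]

\subsection{Stability and a Two-Sided Cost Estimate}
\begin{theorem}[Two-sided first-order bound]\label{th:first}
Let $\pi$ implement $P\in\PR$, and let $\ve$ be sufficiently small. Then $b=f_\pi$ and $b=b_P$ satisfy the hypotheses of Lemma \ref{lem:descent}. For every closed-loop orbit that stays in $\X$,
\[
|v(x_0)-v_P(x_0)|+|v_\pi(x_0)-v_P(x_0)|\lesssim\ve|x_0|^2 .
\]
\end{theorem}
\begin{proof}
Apply \eqref{eq:sampling} with $l=0$ and $h=C_0r$ to $\rho_P$ and to $\pi-u_P$. Together with \eqref{eq:bias0}, this gives
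\begin{equation}\label{eq:small}
|\Gamma_P(x)|\lesssim\ve|x|^2,\qquad|\pi(x)-\pi_P(x)|\lesssim\ve|x|,\qquad x\in\X .
\end{equation}
The first claim follows from \eqref{eq:square} with $u=\pi(x)$ and with $u=\pi_P(x)$.

Let $u$ be admissible with finite cost and state $y$. Then $\|y\|_{L^2}^2\le J(x_0,u)/c_Q$, so $y(t_i)\to0$ along some sequence $t_i\to\infty$. Integrating \eqref{eq:square} up to $t_i$ and passing to the limit yields
\begin{equation}\label{eq:cost}
J(x_0,u)=v_P(x_0)+\int_0^\infty\big(\Gamma_P(y)+|u-\pi_P(y)|^2\big)\dd t .
\end{equation}
By \eqref{eq:small}, $(1+C\ve)J(x_0,u)\ge v_P(x_0)$, so $v(x_0)\ge v_P(x_0)-C'\ve|x_0|^2$. For the closed-loop input, \eqref{eq:decay}, \eqref{eq:small} and \eqref{eq:cost} give $v(x_0)\le v_\pi(x_0)\le v_P(x_0)+C'\ve|x_0|^2$.
\end{proof}

\subsection{Error Analysis along Closed-Loop Orbits}
In this subsection $\alpha>3$, the hypotheses of Theorem \ref{th:first} hold, and $x(\cdot)$ is a closed-loop orbit that stays in $\X$.

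By \eqref{eq:cost}, a competing input can lower the cost to leading order only by moving the state to where $\Gamma_P$ is smaller. The relevant quantity is therefore $\nabla\Gamma_P$ along the orbit. Its pointwise sampling bound is $r^{\alpha-2}$, which would give only the exponent $2\alpha-4$. To reach $\gamma$, we show that the rapidly oscillating part of $\nabla\Gamma_P(x(t))$ is nearly a time derivative. This is a local form of the commutator and paralinearization ideas of \cite{diperna,bony}. The two parts are separated at the scale
\[
\delta=r^{1-1/s},\qquad\text{so that}\quad \delta^s=r^{s-1}.
\]

\begin{proposition}[Weak bound on the residual gradient]\label{prop:weak}
For every $\xi\in H^1(\R_+;\R^d)$ with $\xi(0)=0$,
\[
\Big|\int_0^\infty\nabla\Gamma_P(x(t))\cdot\xi(t)\dd t\Big|\lesssim\big(\ve+\delta^{\alpha-1/2}\big)|x_0|\,\|\xi\|_{H^1}.
\]
\end{proposition}
\begin{proof}
For $\omega=(\omega_1,\omega_2,\omega_3)\in\R\times\R^d\times\R^{d\times m}$ and $\zeta\in\R^d$, define the polynomial
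\[
\mathcal H(\omega,\zeta)=\omega_1+\omega_2\cdot\zeta-\tfrac14|\omega_3^\top\zeta|^2 .
\]
For every constant $\varrho>0$,
\begin{equation}\label{eq:homog}
\Gamma_P=\varrho^2\,\mathcal H\big((q/\varrho^2,f_0/\varrho,F),\ \nabla v_P/\varrho\big).
\end{equation}
Let $\mu$ be the sum of Lebesgue measure on $\B$ and the measures that Lemma \ref{lem:poly} assigns to $v_P,q\in W_2^s$ and $\rho_P\in W_2^{s-1}$. Its mass is $O(1)$. Put $N(x)=\mu(B(x,2\delta))^{1/2}$.

Let $T\ge0$ be the first time at which $|x(T)|\le4\delta$. By \eqref{eq:decay}, $T$ is finite and $|x(t)|\le C_1\delta$ for $t\ge T$.

\emph{Step 1: the neighborhood of the origin.}
For small $r$, the ball $B(0,C_1\delta)$ lies in $\X$. On $B(0,C_1)$ consider the rescaled functions
\[
\delta^{-2}v_P(\delta\,\cdot),\qquad\delta^{-2}q(\delta\,\cdot),\qquad\delta^{-1}f_0(\delta\,\cdot),\qquad F(\delta\,\cdot).
\]
They are bounded in $C^3$, and by Lemma \ref{lem:poly} each is within $O(\delta^\alpha)$ of a polynomial in $C^3$. By \eqref{eq:homog} with $\varrho=\delta$, the function $\delta^{-2}\Gamma_P(\delta\,\cdot)$ is within $O(\delta^\alpha)$, in $C^2$, of a polynomial of degree at most $K$. By \eqref{eq:small}, this polynomial has supremum $O(\ve+\delta^\alpha)$, and hence $C^2$ norm $O(\ve+\delta^\alpha)$. Since $\nabla\Gamma_P(0)=0$,
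\begin{equation}\label{eq:inner}
|\nabla\Gamma_P(y)|\lesssim(\ve+\delta^\alpha)|y|,\qquad|y|\le C_1\delta .
\end{equation}

\emph{Step 2: averaging operators.}
Since $\X$ is Lipschitz, there are finitely many open sets $U_i$ covering $\X$ and balls $B_i\subset B(0,1)$ such that $x+\delta B_i\subset\X$ for $x\in\X\cap U_i$ and small $\delta$. Choose $\chi_i\in C_c^\infty(U_i)$ with $\sum_i\chi_i=1$ near $\X$. Choose smooth $\psi_i$, compactly supported inside $B_i$, with $\int\psi_ip=p(0)$ for all polynomials of degree at most $K$. A bump function times a suitable polynomial has this property. Define
\[
\mathcal M_ig(x)=\int\psi_i(y)g(x+\delta y)\dd y,\qquad z_i=(I-\mathcal M_i)\nabla v_P,\qquad z=\sum_i\chi_iz_i .
\]
The operator $I-\mathcal M_i$ commutes with derivatives and annihilates those polynomials. Also $|Dz|\lesssim1$.

In Steps 3 and 4, fix a point $x\in\X\cap U_i$ with $\varrho=|x|\ge4\delta$, and write $B=B(x,2\delta)$ and $N=N(x)$. Note that $|y|\asymp\varrho$ on $B$. Applying Lemma \ref{lem:poly} to $v_P$ on $B$ gives
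\begin{equation}\label{eq:z}
|z_i(x)|\lesssim\varrho^2\delta^{\alpha-1}N .
\end{equation}

\emph{Step 3: the oscillating part.}
On $B$ put $\omega=(q/\varrho^2,f_0/\varrho,F)$ and $\zeta=\nabla v_P/\varrho$. These functions are $O(1)$, and their first derivatives are $O(1/\varrho)$. Lemma \ref{lem:poly} provides remainders $\omega',\zeta'$ such that $\omega-\omega'$ and $\zeta-\zeta'$ are polynomials and
\[
|D^l\omega'|\lesssim\delta^{\alpha-l}N,\qquad|D^l\zeta'|\lesssim\varrho\,\delta^{\alpha-1-l}N,\qquad l=0,1 .
\]
We have $\mathcal H(\omega,\zeta)=\mathcal H(\omega-\omega',\zeta-\zeta')+M_1\cdot\omega'+M_2\cdot\zeta'$, where
\[
(M_1,M_2)=\int_0^1(\partial_\omega\mathcal H,\partial_\zeta\mathcal H)(\omega-t\omega',\zeta-t\zeta')\dd t .
\]
The functions $M_1,M_2$ are $O(1)$, with derivatives $O(1/\varrho)$. Since $\partial_\zeta\mathcal H(\omega,\zeta)=b_P/\varrho$, we also have $|M_2-b_P(x)/\varrho|\lesssim\delta/\varrho$ on $B$. By \eqref{eq:homog}, there is a polynomial $p$ of degree at most $K$ such that
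\[
\Gamma_P(y)=p(y)+b_P(x)\cdot\nabla v_P(y)+\varrho^2\mathcal E(y),\qquad
\mathcal E=M_1\cdot\omega'+\big(M_2-b_P(x)/\varrho\big)\cdot\zeta',
\]
for $y\in B$. The product rule gives
\[
|\nabla\mathcal E|\lesssim\varrho^{-1}|\omega'|+|D\omega'|+\varrho^{-1}|\zeta'|+\delta\varrho^{-1}|D\zeta'|\lesssim\delta^{\alpha-1}N .
\]
Apply $(I-\mathcal M_i)\nabla$ in the variable $y$ and evaluate at $y=x$. The polynomial disappears, and
\begin{equation}\label{eq:high}
(I-\mathcal M_i)\nabla\Gamma_P(x)=Dz_i(x)\,b_P(x)+O(\varrho^2\delta^{\alpha-1}N).
\end{equation}

\emph{Step 4: the averaged part.}
Let $c_*$ be the value of $\rho_P$ at a sample point nearest to $x$. By the definition of the tolerance, $|\rho_P-c_*|\lesssim\eta(P)\delta\varrho$ on $\Sm\cap B$. For $y\in\X\cap B(x,\delta)$ and small $r$, the ball $B_y=B(y,C_0r)$ lies in $B$. Approximate $\rho_P$ on $B_y$ by Lemma \ref{lem:poly}, and apply \eqref{eq:norming} to the approximating polynomial minus $c_*$. This gives
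\[
|\rho_P(y)-c_*|\lesssim\eta(P)\delta\varrho+\varrho^2r^{\alpha-1}\mu(B_y)^{1/2}.
\]
By the Cauchy--Schwarz inequality and Fubini's theorem,
\[
\delta^{-d}\int_{B(x,\delta)}\mu(B_y)^{1/2}\dd y\lesssim(r/\delta)^{d/2}N .
\]
Furthermore $r^{\alpha-1}(r/\delta)^{d/2}=r^{s-1}\delta^{-d/2}=\delta^\alpha$. Moving the derivative onto $\psi_i$, we find
\[
|\mathcal M_i\nabla\rho_P(x)|\lesssim\delta^{-1-d}\int_{\X\cap B(x,\delta)}|\rho_P-c_*|\dd y\lesssim\eta(P)\varrho+\varrho^2\delta^{\alpha-1}N .
\]
With \eqref{eq:bias1}, this gives
\begin{equation}\label{eq:low}
|\mathcal M_i\nabla\Gamma_P(x)|\lesssim\ve\varrho+\varrho^2\delta^{\alpha-1}N .
\end{equation}

\emph{Step 5: integration along the orbit.}
Put $W(t)=\delta^{\alpha-1}|x(t)|^2N(x(t))$. Multiply \eqref{eq:high} and \eqref{eq:low} by $\chi_i$ and sum over $i$. The terms of $Dz$ containing $\nabla\chi_i$ are controlled by \eqref{eq:z}. Since $\dot x=b_P(x)+O(\ve|x|)$ by \eqref{eq:small}, we obtain
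\begin{equation}\label{eq:split}
\nabla\Gamma_P(x(t))=\frac{\mathrm d}{\mathrm dt}z(x(t))+O\big(\ve|x(t)|+W(t)\big),\qquad|z(x(t))|\lesssim W(t),\qquad 0\le t<T .
\end{equation}
Along the orbit, $|x|^2\lesssim-\frac{\mathrm d}{\mathrm dt}v_P(x)$. The oscillation of $v_P$ on a ball of radius $2\delta$ is $O(\delta)$. Integrating between the first and last visits to such a ball gives
\[
\int_0^T|x(t)|^2\,\mathbf 1\{|x(t)-y|\le2\delta\}\dd t\lesssim\delta\qquad\text{for every }y\in\B .
\]
Integration with respect to $\mu(\mathrm dy)$ yields $\int_0^T|x|^2N(x)^2\dd t\lesssim\delta$. As $|x(t)|\lesssim|x_0|$, it follows that
\[
\|W\|_{L^2(0,T)}\lesssim\delta^{\alpha-1/2}|x_0| .
\]
If $T>0$, multiply \eqref{eq:split} by $\xi$ and integrate by parts on $[0,T]$. There is no boundary term at $0$. At $T$ we have $|z(x(T))|\lesssim\delta^{\alpha+1}\le\delta^\alpha|x_0|$ and $|\xi(T)|\lesssim\|\xi\|_{H^1}$. The remaining terms are bounded by the Cauchy--Schwarz inequality and $\|x\|_{L^2}\lesssim|x_0|$. On $[T,\infty)$, use \eqref{eq:inner} in the same way.
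\end{proof}

\begin{lemma}[Deviation of a competing trajectory]\label{lem:dev}
Let $u$ be admissible at $x_0$, with state $y$ and $J(x_0,u)\le v_\pi(x_0)$. Put $\nu=u-\pi_P(y)$ and $\bar\nu=\pi(x)-\pi_P(x)$. Then $\|y-x\|_{H^1(\R_+)}\lesssim\|\nu\|_{L^2}+\|\bar\nu\|_{L^2}$.
\end{lemma}
\begin{proof}
Let $A=Db_P(0)$ and $M=\frac12D^2v_P(0)$. Expanding $v_P\asymp|x|^2$ and $\nabla v_P\cdot b_P\le-\frac12c_Q|x|^2$ at the origin gives $cI\preceq M\preceq CI$ and $MA+A^\top M\preceq-\frac12c_QI$. Since $b_P$ is bounded in $C^2(\B)$, the difference $\xi=y-x$ satisfies
\[
\dot\xi=(A+G(t))\xi+F(y)\nu-F(x)\bar\nu,\qquad|G|\lesssim|x|+|y|,\qquad\xi(0)=0 .
\]
Both trajectories have cost $O(|x_0|^2)$, so coercivity of $q$ gives $\int_0^\infty|G|^2\dd t\lesssim1$. For $V=\xi^\top M\xi$, Young's inequality gives
\[
\dot V\le-\tfrac14c_Q|\xi|^2+C|G|^2V+C\big(|\nu|^2+|\bar\nu|^2\big).
\]
Gr\"onwall's inequality bounds $\sup V$ by a multiple of $\|\nu\|_{L^2}^2+\|\bar\nu\|_{L^2}^2$. Integrating the same inequality then bounds $\|\xi\|_{L^2}$. The differential equation bounds $\|\dot\xi\|_{L^2}$, because $G$ is bounded.
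\end{proof}

\begin{theorem}[Second-order near-optimality]\label{th:main}
Let Assumption \ref{as:system} hold with $\alpha>3$. Let $\pi$ implement $P\in\PR$, and let $\eta(P)+\lambda^{-1}+r$ be sufficiently small. Then every closed-loop orbit that stays in $\X$ satisfies \eqref{eq:decay} and
\[
0\le v_\pi(x_0)-v(x_0)\le C\big(\eta(P)^2+\lambda^{-2}+r^\gamma\big)|x_0|^2,
\]
with $\gamma$ as in \eqref{eq:gamma}. This applies to every $x_0\in\X$ with $v_P(x_0)<\min_{\partial\X}v_P$, and to every $x_0\in\X$ if $\X$ is invariant.
\end{theorem}
\begin{proof}
Only the upper bound remains to be proved, and it suffices to consider admissible $u$ with $J(x_0,u)\le v_\pi(x_0)$. Use the notation of Lemma \ref{lem:dev}, with $\xi=y-x$ and $\|\cdot\|$ the norm of $L^2(\R_+)$. By \eqref{eq:cost},
\begin{equation}\label{eq:diff}
0\le v_\pi(x_0)-J(x_0,u)=\int_0^\infty\big(\Gamma_P(x)-\Gamma_P(y)\big)\dd t+\|\bar\nu\|^2-\|\nu\|^2 .
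\end{equation}
By \eqref{eq:small}, $\|\bar\nu\|\lesssim\ve|x_0|$, and then \eqref{eq:diff} gives $\|\nu\|^2\lesssim\ve|x_0|^2$. Lemma \ref{lem:dev} implies $\sup_t|\xi(t)|\lesssim\ve^{1/2}$.

Inequality \eqref{eq:interp} gives $|D^2\Gamma_P|\lesssim\ve^{1-2/(\alpha-1)}$ on $\X$. Since $\alpha-1>2$, this exponent is positive, and $D^2\Gamma_P$ is uniformly H\"older on $\B$. Taylor's formula therefore yields
\[
|\Gamma_P(y)-\Gamma_P(x)-\nabla\Gamma_P(x)\cdot\xi|\le o(1)\,|\xi|^2,
\]
uniformly as $\ve\to0$. Put $\bar\ve=\ve+\delta^{\alpha-1/2}$. For small $\ve$, Proposition \ref{prop:weak} and Lemma \ref{lem:dev} turn \eqref{eq:diff} into
\[
v_\pi(x_0)-J(x_0,u)\le C\bar\ve|x_0|\big(\|\nu\|+\|\bar\nu\|\big)+C\|\bar\nu\|^2-\tfrac12\|\nu\|^2\le C'\bar\ve^2|x_0|^2 .
\]
Finally, $\bar\ve^2\lesssim\eta(P)^2+\lambda^{-2}+r^{2\alpha-2}+r^{(2\alpha-1)(1-1/s)}$. Take the supremum over $u$.
\end{proof}

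\begin{remark}[Application to the original synthesis]
A solution $\mathsf P\succeq0$ of the matrix Riccati equation in \cite{tang} defines an operator $P$ with $\eta(P)=0$ and $\tr P=\tr(\mathsf{PG})$, where $\mathsf G$ is the kernel matrix. The trace hypothesis can thus be checked from the solution.

In \cite{tang} the optimal cost is an infimum over smooth policies on an invariant region. Our proofs use $\pi$ only through its continuity and \eqref{eq:small}, and both survive a sufficiently fine smoothing of its coefficients. That infimum therefore lies between $v$ and our upper bounds, so Theorems \ref{th:first} and \ref{th:main} hold for it too.
\end{remark}

\subsection{Data-Driven Solution by Trace-Constrained Kleinman Iterations}
The preceding theorems certify a given $P$. To compute one, we need the following assumption, which has not been used so far.

\begin{assumption}[Representable optimal cost]\label{as:rep}
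There is $P_\star\in\PR$ such that $\Gamma_{P_\star}=0$ on $\X$ and $\X$ is forward invariant under $b_\star=b_{P_\star}$.
\end{assumption}
By \eqref{eq:square}, Lemma \ref{lem:descent} and \eqref{eq:cost}, the orbits of $b_\star$ then decay exponentially and $v=v_{P_\star}$ on $\X$.

\begin{remark}[Necessity of representability]
Suppose that a sequence in $\PR$ satisfies $\ve\to0$. A subsequence converges weak-$*$ in the trace class to some $P_\star\in\PR$. The functionals $P\mapsto\nabla v_P(x)$ have finite rank, so \eqref{eq:small} gives $\Gamma_{P_\star}=0$. The first half of Assumption \ref{as:rep} is thus necessary for driving $\ve$ to zero with bounded trace.
\end{remark}

Let $\mathsf w_x$ be the volume of the Voronoi cell of $x\in\Sm$ in $\X$. The algorithm is as follows.
\begin{enumerate}
\item Choose any maximizer $P_0$ of
\begin{equation}\label{eq:init}
\max_{P\in\PR}\ \sum_{x\in\Sm}\mathsf w_xv_P(x)\quad\text{subject to}\quad\rho_P(x)\ge-\lambda^{-1/2}|x|^2,\quad x\in\Sm .
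\end{equation}
\item Given $P_k$, put $u_k=u_{P_k}$ and choose any minimizer $P_{k+1}$ of
\begin{equation}\label{eq:newton}
\min_{P\in\PR}\ [\ell_k(P)]_\Sm,\qquad\ell_k(P)=\Lambda_0P-2u_k\cdot u_P+q+|u_k|^2=\rho_P+|u_P-u_k|^2 .
\end{equation}
\item Interpolate the final values of $u_k$ on $\Sm$ by the minimum-norm interpolant in $W_1^{s-1}$.
\end{enumerate}
Step 2 is Kleinman's policy evaluation \cite{kleinman}, solved as accurately as the trace bound allows.

Both programs are finite SDPs. Let $\Pi$ be the orthogonal projection onto the span of $\rg\phi(x)$ and $\Phi_j(x)$, for $x\in\Sm$ and $0\le j\le m$. Replacing $P$ by $\Pi P\Pi$ preserves membership in $\PR$ and all sampled values. The unknown is therefore a positive semidefinite matrix of order at most $(m+2)n$, ranging over a compact set. The Gram matrix of the spanning vectors consists of kernel values and their integrals along the recorded orbits. The constraints in \eqref{eq:init} are linear matrix inequalities by a Schur complement, and $\ell_k$ is affine in $P$.

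\begin{theorem}[Convergence without an initial stabilizing policy]\label{th:alg}
Let Assumptions \ref{as:system} and \ref{as:rep} hold with $\alpha>3$, and put $\vartheta=2-3/\alpha>1$. If $r+\lambda^{-1}$ is sufficiently small, then \eqref{eq:init} is feasible, and
\[
\eta(P_k)\lesssim\lambda^{-1}+r^{\alpha-1}\qquad\text{for all }k\ge1+\log_\vartheta\log_2\lambda .
\]
Every policy implementing such a $P_k$ satisfies the conclusions of Theorem \ref{th:main}, with the bound $C(\lambda^{-2}+r^\gamma)|x_0|^2$.
\end{theorem}
\begin{proof}
Put $E_k=v_{P_k}-v_{P_\star}$, $w_k=u_k-u_{P_\star}$ and
\[
a_k=\lambda^{-1}+\sup_{x\in\X\setminus\{0\}}|E_k(x)|/|x|^2,\qquad\ve_2=\lambda^{-1}+r^{\alpha-1}.
\]
The functions $E_k$ are bounded in $W_2^s$, so $a_k\lesssim1$. If $x_\star(\cdot)$ is the orbit of $b_\star$ from $x\in\X$, then
\begin{equation}\label{eq:transport}
E_k(x)=-\int_0^\infty(\nabla E_k\cdot b_\star)(x_\star(t))\dd t,\qquad\int_0^\infty|x_\star(t)|^2\dd t\lesssim|x|^2 .
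\end{equation}
Also $\eta(P_\star)\lesssim\lambda^{-1}$, by \eqref{eq:bias1} and $\Gamma_{P_\star}=0$ on $\X$.

\emph{Step 1: initialization.}
For large $\lambda$, the operator $P_\star$ is feasible in \eqref{eq:init}. Put $\ve_3=\lambda^{-1/2}+r^{1/2}$. Lemma \ref{lem:oneside} applied to $-\rho_{P_0}$, together with \eqref{eq:bias0}, gives $\Gamma_{P_0}\ge-C\ve_3|x|^2$ on $\X$. By \eqref{eq:square},
\[
\nabla E_0\cdot b_\star=\Gamma_{P_0}+|\pi_{P_\star}-\pi_{P_0}|^2\ge-C\ve_3|x|^2 .
\]
Hence $E_0\le C'\ve_3$ on $\X$, by \eqref{eq:transport}. Optimality of $P_0$ gives $\sum_{x\in\Sm}\mathsf w_xE_0(x)\ge0$. As $E_0$ is uniformly Lipschitz, $\int_\X E_0\ge-Cr$, and so $\|E_0\|_{L^1(\X)}\lesssim\ve_3$.

Since $E_0$ is bounded in $C^3(\B)$, the Arzel\`a--Ascoli theorem shows that $\|E_0\|_{C^2(\X)}\to0$ uniformly as $\ve_3\to0$. Both $E_0$ and $\nabla E_0$ vanish at the interior point $0$, so $a_0\to0$ uniformly as well.

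\emph{Step 2: one iteration.}
By \eqref{eq:interp}, \eqref{eq:bias0} and \eqref{eq:bias1},
\[
|w_k(x)|\lesssim a_k^{1-1/\alpha}|x|,\qquad|Dw_k(x)|\lesssim a_k^{1-2/\alpha},\qquad x\in\X .
\]
Any two points of $\X$ are joined within $\X$ by a path of length comparable to their distance. The second estimate thus bounds the Lipschitz constant of $w_k$ on $\X$. Consequently
\begin{equation}\label{eq:quad}
[\,|w_k|^2]_\Sm\lesssim a_k^\vartheta,\qquad[\,|w_{k+1}-w_k|^2]_\Sm\lesssim(a_k+a_{k+1})^\vartheta .
\end{equation}
Using $P_\star$ as a competitor in \eqref{eq:newton}, we obtain
\begin{equation}\label{eq:compete}
[\ell_k(P_{k+1})]_\Sm\le[\ell_k(P_\star)]_\Sm\lesssim\lambda^{-1}+a_k^\vartheta .
\end{equation}
The function $g=\ell_k(P_{k+1})-\ell_k(P_\star)$ is bounded in $W_2^{s-1}$. By \eqref{eq:compete} and \eqref{eq:sampling}, $|g|\lesssim(\ve_2+a_k^\vartheta)|x|^2$ on $\X$. On the other hand, \eqref{eq:bias0} gives
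\[
g=\nabla E_{k+1}\cdot b_\star-2w_k\cdot w_{k+1}+O(\lambda^{-1}|x|^2).
\]
It follows from \eqref{eq:transport} that
\[
a_{k+1}\le C\big(\ve_2+a_k^\vartheta\big)+C(a_ka_{k+1})^{1-1/\alpha}.
\]
By Young's inequality, the last term is at most $\frac12a_{k+1}+C'a_k^{\alpha-1}$. Since $\alpha-1>\vartheta$, we conclude that $a_{k+1}\le C_2\max\{\ve_2,a_k^\vartheta\}$.

\emph{Step 3: conclusion.}
The numbers $\tilde a_k=C_2^{1/(\vartheta-1)}a_k$ satisfy $\tilde a_{k+1}\le\max\{C_3\ve_2,\tilde a_k^\vartheta\}$. By Step 1 we may assume $\tilde a_0\le\frac12$ and $C_3\ve_2\le1$. Induction gives $\tilde a_k\le\max\{C_3\ve_2,2^{-\vartheta^k}\}$. Thus $a_k\lesssim\ve_2$ for $k\ge\log_\vartheta\log_2\lambda$. For these $k$, the identity $\rho_{P_{k+1}}=\ell_k(P_{k+1})-|w_{k+1}-w_k|^2$, with \eqref{eq:quad} and \eqref{eq:compete}, gives $\eta(P_{k+1})\lesssim\ve_2$. The last claim follows because $\gamma\le2\alpha-2$.
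\end{proof}

\section{Examples Attaining the Exponents}
Let $m=d\ge2$, $\alpha>3$ and $\X=[-3,3]^d$. Consider
\begin{equation}\label{eq:example}
\dot x=-x+u,\qquad q(x)=3|x|^2,
\end{equation}
with the vector fields cut off outside $[-5,5]^d$. Let $e_k(x)=x_k$ and $P_\star=\sum_ke_k\times e_k$. Then $\Gamma_{P_\star}=0$ and $b_\star(x)=-2x$ on $\X$, so $v(x)=|x|^2$. By \eqref{eq:cost}, a closed-loop orbit in $\X$ of finite cost satisfies
\begin{equation}\label{eq:excess}
v_\pi(x_0)-v(x_0)=\int_0^\infty|\pi(x(t))+x(t)|^2\dd t .
\end{equation}
The sample is the grid $\Sm=\X\cap\tau\mathbb Z^d$, where $1/\tau$ is a large integer, so that $r\asymp\tau$.

\begin{theorem}[Sharpness of both exponents]\label{th:sharp}
For system \eqref{eq:example} there are fixed $R,R'$ with the following properties.
\begin{enumerate}[label=(\roman*),nolistsep]
\item For all large $\lambda$ and every grid, there are $P\in\PR$, a policy $\pi$ implementing it, and $x_0\ne0$ such that $\eta(P)\lesssim\lambda^{-2}$ and $v_\pi(x_0)-v(x_0)\gtrsim\lambda^{-2}|x_0|^2$.
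\item For all small $\tau$ and all $\lambda\ge\tau^{-\alpha}$, there are such $P,\pi,x_0$ with $\eta(P)^2+\lambda^{-2}=o(r^\gamma)$ and $v_\pi(x_0)-v(x_0)\gtrsim r^\gamma|x_0|^2$.
\end{enumerate}
In each case the closed-loop orbit stays in $\X$.
\end{theorem}
\begin{proof}
Put $a=\lambda/(\lambda+1)$. On $\X$, direct integration gives $Y_0e_k=-ax_k$ and $Y_je_k=\mathbf 1\{j=k\}$ for $j\ge1$, up to errors with coefficients $O(\lambda^{-2})$. The error is linear for $j=0$ and affine for $j\ge1$.

\emph{The Yosida exponent.}
Let $P=cP_\star$ with $c=\sqrt{a^2+3}-a=1+\frac1{2\lambda}+O(\lambda^{-2})$. Since $3-2ac-c^2=0$, the residual $\rho_P$ is a polynomial on $\X$ that vanishes to second order at $0$ and has coefficients $O(\lambda^{-2})$. Hence $\eta(P)\lesssim\lambda^{-2}$. The policy $\pi=u_P$ equals $-cx+O(\lambda^{-2}|x|)$, so $|\pi(x)+x|\gtrsim|x|/\lambda$. From $|x_0|=1$, the norm $|x(t)|$ decreases and is at least $e^{-3t}$. Now \eqref{eq:excess} proves (i).

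For (ii) we give two constructions, one for each term in the definition of $\gamma$.

\emph{The exponent $2\alpha-2$.}
Take $P=P_\star$, so that $\eta(P)+\lambda^{-1}\lesssim\tau^\alpha$. Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ on $B(0,1/2)$. Put
\[
\pi(x)=u_P(x)+\tau^{\alpha-1}\chi(x/\tau)\,x .
\]
The added term vanishes on $\Sm$. Its norm in $W_1^{s-1}$ is $O(\tau^{\alpha-1}\tau^{d/2-s+1})=O(1)$. From $|x_0|=\tau/2$ the orbit stays in $B(0,\tau/2)$, where $|\pi(x)+x|\gtrsim\tau^{\alpha-1}|x|$, and $|x(t)|\ge e^{-3t}|x_0|$. By \eqref{eq:excess}, the excess cost is $\gtrsim\tau^{2\alpha-2}|x_0|^2$.

\emph{The exponent $(2\alpha-1)(1-1/s)$.}
Put $\delta=\tau^{1-1/s}$ and write $x=(x_1,x')$. Let $\chi\in C_c^\infty((\frac14,2))$ equal $1$ on $[\frac12,\frac32]$. Let $\psi\in C_c^\infty(\R^{d-1})$ satisfy $\partial_1\psi(0)=1$. Define
\[
E(x)=\delta^{\alpha+1/2}\,\chi(\sigma(x_1))\,\psi\Big(\frac{x'}{\delta x_1}\Big),\qquad\sigma(y)=y-\frac\tau{2\pi}\sin\frac{2\pi y}\tau .
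\]
For small $\tau$, this function is supported in $\{\frac18\le x_1\le3\}$. The last factor is constant along rays from the origin, and $\sigma'=0$ on $\tau\mathbb Z$. Therefore
\begin{equation}\label{eq:invisible}
x\cdot\nabla E(x)=0\quad\text{on }\Sm .
\end{equation}
For integers $k\ge1$ we have $(\chi\circ\sigma)^{(k)}=O(\tau^{1-k})$. Interpolation gives $\|\chi\circ\sigma\|_{H^s}\lesssim\tau^{1-s}=\delta^{-s}$. In the smooth coordinates $(x_1,x'/x_1)$, the function $E$ is a tensor product, and so
\[
\|E\|_{H^s}\lesssim\delta^{\alpha+1/2}\Big(\|\chi\circ\sigma\|_{H^s}\|\psi(\cdot/\delta)\|_{L^2}+\|\chi\circ\sigma\|_{L^2}\|\psi(\cdot/\delta)\|_{H^s}\Big)\lesssim\delta^{\alpha+1/2}\delta^{(d-1)/2-s}=1 .
\]
Since $\tau^{-1}\le\delta^{-2}$, we also have $|D^lE|\lesssim\delta^{\alpha+1/2-l}$ for $l\le2$.

Let $g_1=x_1+E/(2x_1)$ and $P=g_1\times g_1+\sum_{k\ge2}e_k\times e_k$. Then $P\succeq0$, $\tr P\lesssim1$, and $v_P=|x|^2+\tilde E$ with $\tilde E=E+E^2/(4x_1^2)$. On $\X$,
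\[
\Gamma_P=-2x\cdot\nabla E-2x\cdot\nabla\Big(\frac{E^2}{4x_1^2}\Big)-\frac14|\nabla\tilde E|^2 .
\]
The first term vanishes on $\Sm$ by \eqref{eq:invisible}. The other two are supported in $\{x_1\ge\frac18\}$ and have gradients $O(\delta^{2\alpha-2})$. By \eqref{eq:bias1},
\[
\eta(P)+\lambda^{-1}\lesssim\delta^{2\alpha-2}+\tau^\alpha=o(\delta^{\alpha-1/2}).
\]
Take $\pi=u_P=-x-\frac12\nabla\tilde E+O(\lambda^{-1})$ and $x_0=(1,0,\dots,0)$. The orbit stays in $\X$ by Theorem \ref{th:first}. It satisfies $\dot x=-2x+O(\delta^{\alpha-1/2})$, so $x(t)=e^{-2t}x_0+o(\delta)$ for $0\le t\le\frac14$. During this interval $\chi(\sigma(x_1))=1$ and $x'/(\delta x_1)=o(1)$. Hence $\partial E/\partial x_2\gtrsim\delta^{\alpha-1/2}$, and so $|\pi(x)+x|\gtrsim\delta^{\alpha-1/2}$. By \eqref{eq:excess}, the excess cost is $\gtrsim\delta^{2\alpha-1}$.

The construction with the smaller exponent proves (ii).
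\end{proof}

\section{Conclusions and Discussions}
\paragraph{Conclusion of this paper.}
With a coercive cost, bounded trace and policy norm, and $\alpha>1$, the sampled Koopman--Lyapunov and Koopman--Riccati conditions imply exponential stability once the sample is fine and $\lambda$ is large. For $\alpha>3$, the excess cost on orbits in $\X$ is $O(\eta^2+\lambda^{-2}+r^\gamma)|x_0|^2$. Under Assumption \ref{as:rep}, a short sequence of SDPs reaches the order $\lambda^{-2}+r^\gamma$.

\paragraph{Future directions.}
The analysis treats the orbit integrals as exact and the SDPs as solved exactly. Its constants are not evaluated, and we report no numerical experiments. Measurement noise, quadrature error and detectable but noncoercive costs remain to be treated.

\paragraph{Open problems.}
Theorem \ref{th:sharp} concerns the whole class of approximate diagonal solutions and bounded interpolants. It does not exclude a better rate for a particular solution, for one that also satisfies the off-diagonal equations, or for a different use of the same data. The exact order of the excess cost for $1<\alpha\le3$, and for $d=1$, is also not determined here.

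\end{document}
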